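# THE WORST CASE FOR KRUSKAL'S STRESS

Claude

*Autonomous unpublished manuscript*

For $n$ objects scaled in $p\le n-2$ dimensions, we study the largest value that the minimum of Kruskal's stress can take over all rankings of the dissimilarities. For stress formula one and fixed $p$, this value lies below the upper bound of De Leeuw and Stoop by an amount of exact order $1/n$. For stress formula two it lies below one by an amount of exact order $p/n$, provided $p\le\sqrt n$. If $p$ tends to infinity more slowly than every power of $n$, the value for formula two is $1-(2+o(1))p/n$. For random rankings and fixed $p$ we also find the limits of the minimum of formula one and of the configurations that attain it.

Key words: nonmetric scaling, stress, random rankings, distance geometry.

## Introduction

Kruskal's (1964) method of nonmetric scaling minimizes one of two normalized loss functions, stress formula one or stress formula two. The main theorem of De Leeuw and Stoop (1984) bounds the minimum of formula one by a number $\kappa(n,p)$ that does not depend on the data, and the minimum of formula two by one. They conjectured, for $p=1$, that the worst case approaches $\kappa(n,p)$ as $n$ grows. For formula two they also obtained the bound $\{n/(n+1)\}^{1/2}$, and left open how to take $p$ into account.

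The limit of $\kappa(n,p)$ follows from the work of Buja, Logan, Reeds and Shepp (1994) on metric scaling of equal dissimilarities. Damrich and Kobak (2026) show that in the plane the metric solution is stable under small perturbations of the dissimilarities. These results do not say how much a monotone transformation can gain. On the ordinal side, Bilu and Linial (2005) show that almost all rankings need a dimension proportional to $n$ for a perfect fit. Arvanitakis, Chatziafratis and Luo (2026) give sets of distance comparisons of which nearly half are violated when the dimension is too low. For stress itself, the evidence known to us on large unstructured rankings comes from Monte Carlo studies such as Klahr (1969) and Levine (1978).

We improve both upper bounds and prove corresponding lower bounds. This settles the conjecture, with the exact rate, in every fixed dimension. For formula two it gives the dependence on $p$ for $p\le\sqrt n$, with the sharp constant when $p\to\infty$ and $p=n^{o(1)}$.

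## Basic Notations and Definitions

There are $N=\binom n2$ pairs $e=\{i,j\}$ of objects. A *ranking* $\Delta$ is a linear order of the pairs. For vectors indexed by pairs we put
$$\langle a,b\rangle=N^{-1}\sum_e a_eb_e,\qquad \|a\|^2=\langle a,a\rangle,\qquad \bar a=\langle a,\mathbf 1\rangle .$$
Functions of such vectors are taken elementwise. A vector is *monotonic* if it is nondecreasing along $\Delta$.

A *configuration* $X$ consists of points $x_1,\dots,x_n\in\mathbb R^p$, not all equal, and $d=d(X)$ is its vector of Euclidean distances. It is *standardized* if $\sum x_i=0$ and $\sum|x_i|^2=n$, in which case $\|d\|^2=2n/(n-1)$. With $\hat d$ the monotonic vector nearest to $d$, define
$$\sigma_1(X,\Delta)=\frac{\|d-\hat d\|}{\|d\|},\qquad \sigma_2(X,\Delta)=\frac{\|d-\hat d\|}{\|d-\bar d\|},\qquad \tau(X)=\frac{\|d-\bar d\|}{\|d\|}.$$
We use $\sigma_2$ only for $p\le n-2$, where the distances cannot all be equal. The minima of these three functions over configurations in $\mathbb R^p$ are $\sigma_1(\Delta,n,p)$, $\sigma_2(\Delta,n,p)$ and $\kappa(n,p)$. The worst cases are
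$$\mu_1(n,p)=\max_\Delta\sigma_1(\Delta,n,p),\qquad \mu_2(n,p)=\max_\Delta\sigma_2(\Delta,n,p).$$
De Leeuw and Stoop prove that
$$\mu_1(n,p)^2\le\kappa(n,p)^2\le\tfrac13,\qquad 1-\mu_2(n,p)^2\ge 1/(n+1).\tag{1}$$

Call $w$ a *contrast* if it is monotonic, $\bar w=0$ and $\|w\|=1$. Let $\gamma(X,\Delta)$ be the positive part of the maximum of $\langle w,d\rangle/\|d\|$ over all contrasts. Every monotonic vector has the form $a\mathbf 1+tw$ with $t\ge0$ and $w$ a contrast. Minimizing over $a$, $t$ and $w$ gives
$$\sigma_1^2=\tau^2-\gamma^2,\qquad \sigma_2^2=1-\gamma^2/\tau^2.\tag{2}$$
If $\mathcal E$ consists of the first $m$ pairs of $\Delta$, with $0<m<N$, the contrast proportional to $m/N-\mathbf 1_{\mathcal E}$ shows that
$$\sum_{e\in\mathcal E}(\bar d-d_e)\le (mN)^{1/2}\,\gamma\,\|d\|.\tag{3}$$

For a set $S$ of objects let $\chi_S$ be the indicator of the pairs with exactly one member in $S$. Euclidean distances are mixtures of these *cuts* (see Deza and Laurent, 1997). Indeed, if $z$ is standard normal in $\mathbb R^p$, then
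$$d(X)=(\pi/2)^{1/2}\,\mathbb E_z\int_{-\infty}^{\infty}\chi_{\{i:\ z\cdot x_i>t\}}\,dt.\tag{4}$$

Finally, we need the theorem of Buja et al. (1994). Among laws on $\mathbb R^p$ with $\mathbb E|x|^2\le1$, a unique law $\nu_p$ maximizes the mean distance between two independent points. It is centered and has $\mathbb E|x|^2=1$. For $p=1$ it is uniform on an interval, for $p=2$ it is a rescaling of the law with density proportional to $(1-|x|^2)^{-1/2}$ on the unit disk, and for $p\ge3$ it is uniform on the unit sphere.

Write $g_p$ for the maximal mean distance, and put $\kappa_p^2=1-g_p^2/2>0$. The first three values of $\kappa_p^2$ are $1/3$, $1-\pi^2/12$ and $1/9$. We have
$$\kappa_p^2-\frac1{n-1}\le\kappa(n,p)^2\le\kappa_p^2,\qquad \kappa_p^2=\frac1{4p}+O(p^{-2}).\tag{5}$$
The first inequality holds because a standardized configuration satisfies
$$\tau^2=1-\frac n{2(n-1)}\Big(n^{-2}\sum_{i,j}d_{ij}\Big)^2.\tag{6}$$
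For the second, take expectations in $\kappa(n,p)^2\|d\|^2\le\|d-g_p\|^2$ for a sample from $\nu_p$. For the expansion, use $g_p=\sqrt2\,\mathbb E(1-t)^{1/2}$ for $p\ge3$, where $t$ is a coordinate of a uniform unit vector. This variable is symmetric, with $\mathbb Et^2=1/p$ and $\mathbb Et^4\le3/p^2$.

## Basic Results

*Theorem 1.* There are absolute constants $c,C>0$ for which the following statements hold. In parts (a) to (c), $1\le p\le n-2$.

a: $\displaystyle \kappa(n,p)^2-\frac Cn\ \le\ \mu_1(n,p)^2\ \le\ \kappa(n,p)^2-\frac{\kappa(n,p)^4}{710\,n}$.

b: $1-\mu_2(n,p)^2\le Cp/n$. If $p\le\sqrt n$, then also $1-\mu_2(n,p)^2\ge cp/n$.

c: If $p\to\infty$ and $\log p/\log n\to0$, then $1-\mu_2(n,p)^2=(4+o(1))\,p/n$.

d: For a proportion of all rankings that tends to one as $n\to\infty$,
$$\tau(X)^2-C/n\le\sigma_1(X,\Delta)^2\le\tau(X)^2$$
simultaneously for all configurations $X$ in all dimensions.

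*Proof.* We deduce this from Theorems 3, 4, 5 and 7 below, whose proofs do not depend on it.

Part (d) follows from (2) and Theorem 5 with $B=\beta=1$. It implies the lower bound in (a), after enlarging $C$ to cover small $n$. The upper bound in (a) is Theorem 3.

By (2) and (d), $1-\mu_2^2\le C/\{n\kappa(n,p)^2\}$. By (5), $p\,\kappa(n,p)^2$ is bounded away from zero if $p/n$ is below a small absolute constant. For larger $p/n$ the first assertion of (b) is trivial, so it holds in all cases.

Theorem 4 with $L=2$ gives constants $p_0\ge1$ and $\eta\in(0,1)$ such that $1-\mu_2^2\ge p/(2n)$ for $p_0\le p\le\eta\sqrt n$. Now let $p\le\sqrt n$. If $\lfloor\eta p\rfloor\ge p_0$, apply this bound in dimension $\lfloor\eta p\rfloor$ and use that $\mu_2$ is nonincreasing in $p$. Otherwise $p$ is bounded and (1) suffices. This proves (b).

In (c), Theorem 4 applies for every $L$, so $\liminf n(1-\mu_2^2)/p\ge4$. For the other direction fix $\varepsilon>0$, and take a ranking satisfying the conclusions of both Theorems 5 and 7. Treating $\tau\le\tau_0$ and $\tau>\tau_0$ separately in (2) gives
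$$n(1-\mu_2^2)\le\max\{(1+\varepsilon)^2/\kappa(n,p)^2,\ C_\varepsilon\},$$
where $C_\varepsilon$ depends only on $\varepsilon$. By (5) the right side is $(4+o(1))(1+\varepsilon)^2p$. □

De Leeuw and Stoop also conjectured that formula one favors regular configurations when the fit is poor. Part (d) gives a precise version of this for random rankings. We say that an event holds *with high probability* if its probability tends to one as $n\to\infty$.

*Theorem 2.* Fix $p$ and let $\Delta$ be uniformly random. With high probability
$$\sigma_1(\Delta,n,p)=\kappa_p+O(1/n),\qquad \sigma_2(\Delta,n,p)=1-O(1/n).$$
The empirical distribution of any standardized global minimizer of formula one converges weakly, in probability, to $\nu_p$.

*Proof.* The two estimates follow from Theorem 1d, (2) and (5). For the rankings in Theorem 1d, a minimizer has $\kappa(n,p)^2\le\tau^2\le\kappa(n,p)^2+C/n$. By (5) and (6) its mean distance tends to $g_p$. Standardized empirical distributions are tight and have uniformly integrable first moments. Every subsequential limit therefore has second moment at most one and mean distance $g_p$, and so equals $\nu_p$. □

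## An Upper Bound for Formula One

We take a configuration that minimizes $\tau$, find a subset of its points that lie closer together than average, and place the first pairs of the ranking there.

*Theorem 3.* For $1\le p\le n-2$ and $\kappa=\kappa(n,p)$, we have $\mu_1(n,p)^2\le\kappa^2-\kappa^4/(710n)$.

*Proof.* Let $X$ be a centered minimizer of $\|\mathbf 1-d(X)\|^2$. Optimizing the scale first shows that $\tau(X)=\kappa$ and $\|d\|^2=1-\kappa^2$, which is at least $2/3$ by (1).

We bound the distances by the majorization argument of De Leeuw (1977). Put $u_{ij}=(x_i-x_j)/d_{ij}$, or $u_{ij}=0$ if $d_{ij}=0$. For every $Y$,
$$\sum_e(1-d_e(Y))^2\le N-2\sum_i y_i\cdot\sum_j u_{ij}+n\sum_i|y_i|^2,$$
with equality at $X$. Thus $X$ also minimizes the right side, and $x_i=n^{-1}\sum_ju_{ij}$. In particular all $d_e\le2$.

By (4), $d=\sum_S\alpha_S\chi_S$ with $\alpha_S\ge0$. Start with the same fair random sign on all points. Independently for each $S$, reverse the signs on $S$ a Poisson number of times, with mean $\alpha_S/4$. Let $V$ be the set of points whose final sign is positive. Then $\Pr(e\subset V)=\{1+\exp(-d_e/2)\}/4$. The slope of $\exp(-x/2)$ on $[0,2]$ is at most $-\exp(-1)/2$, so
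$$\mathbb E\sum_{e\subset V}(\bar d-d_e)=\frac N4\big\langle\bar d-d,\ \exp(-d/2)-\exp(-\bar d/2)\big\rangle\ge\frac{N\kappa^2\|d\|^2}{8\exp(1)}=:J.$$
Fix a set $V$ for which the sum is at least $J$. Its size $s$ is at least two.

Given $\Delta$, let $\mathcal E$ consist of its first $m=\lfloor s/2\rfloor$ pairs. These involve at most $s$ objects. Assign those objects to points of $V$ by a uniformly random injection, and assign the other objects to the remaining points. This leaves $\tau$ unchanged, and the left side of (3) has expectation at least $mJ/\binom s2$. Since $m/\binom s2\ge1/n$, some assignment has
$$\gamma^2\ge\frac{mJ^2}{N\binom s2^2\|d\|^2}\ge\frac{J^2}{nN^2\|d\|^2}\ge\frac{\kappa^4}{96\exp(2)\,n}\ge\frac{\kappa^4}{710\,n}.$$
Now use (2). □

## An Upper Bound for Formula Two

Here we regard the first pairs of the ranking as the edges of a graph. If many vertices have low degree, two clumps give the required fit. Otherwise we use correlated points on a sphere. This second construction is a variant of the Alon–Boppana argument (Nilli, 1991). Related local constructions of correlated Gaussian variables are used by Csóka, Gerencsér, Harangi and Virág (2015) and Fan and Montanari (2017).

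*Theorem 4.* Fix an integer $L\ge2$. If $p\to\infty$ and $p^L/n\to0$, then
$$1-\mu_2(n,p)^2\ge\{4(1-1/L)^2-o(1)\}\,p/n.$$

*Proof.* Fix $0<\varepsilon<1/6$, and put $k=2\lceil p/\varepsilon^3\rceil$ and $m=kn/2$. For any ranking $\Delta$, the first $m$ pairs form a graph $\mathcal E$ with average degree $k$. Write $\Gamma=\{1-\sigma_2(\Delta,n,p)^2\}^{1/2}$. By (2) and (3), any $n$ points in $\mathbb R^p$ satisfy
$$\sum_{e\in\mathcal E}(\bar d-d_e)\le(mN)^{1/2}\,\Gamma\,\|d-\bar d\|.\tag{7}$$
All estimates below are uniform in $\Delta$.

*Many low degrees.* Suppose that a set $S$ of $s=\lceil\varepsilon n\rceil$ vertices all have degree at most $(1-2\varepsilon)k$. Take the two-clump configuration with $d=\chi_S$. Then $m\bar d=ks(n-s)/(n-1)$, so the left side of (7) is at least $(\varepsilon-o(1))ks$. Also $N\|d-\bar d\|^2\le sn$. Hence
$$\Gamma^2\ge(2\varepsilon^3-o(1))k/n\ge(4-o(1))p/n.$$

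*Few low degrees.* If there is no such set, the total deficit of the degrees below $k$ is at most $3\varepsilon kn$. The total excess above $k$ equals this deficit. Deleting at most $3\varepsilon kn$ edges therefore leaves a graph $\mathcal E'$ with degrees $k_i\le k$ and
$$\sum_i\sqrt{k_i}\ge k^{-1/2}\sum_ik_i\ge(1-6\varepsilon)n\sqrt k.$$

Let $P$ be the transition matrix of simple random walk on $\mathcal E'$, with isolated vertices absorbing. Define
$$\pi_i(v)=\frac1L\sum_{\ell=0}^{L-1}P^\ell(i,v),\qquad R_{ij}=\sum_v\{\pi_i(v)\pi_j(v)\}^{1/2},\qquad T=\sum_{e\in\mathcal E'}R_e.$$
Then $R$ is a correlation matrix with nonnegative elements. For each $v$, at most $(k+1)^{L-1}$ of the numbers $\pi_i(v)$ are nonzero. By Cauchy–Schwarz, $\sum_{i,j}R_{ij}\le n(k+1)^{L-1}$. The mean off-diagonal element therefore satisfies
$$\bar R=o(1/p).\tag{8}$$

To bound $T$ from below, fix $v$ and put $u_i=\pi_i(v)^{1/2}$. Order the vertices by increasing $u_i$, breaking ties arbitrarily, and write $\prec$ for this order and $\sim$ for adjacency in $\mathcal E'$. Then
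$$u_i\Big(\sum_{j\sim i}u_j^2\Big)^{1/2}\le\sum_{j\sim i,\ j\succ i}u_iu_j+u_i\Big(\sum_{j\sim i,\ j\prec i}u_iu_j\Big)^{1/2}.$$
Sum over $i$ and $v$. By Cauchy–Schwarz the right side sums to at most $T+(nT)^{1/2}$. On the left, $\sum_{j\sim i}\pi_j=k_i\pi_i'$, where $\pi_i'=L^{-1}\sum_{\ell=1}^LP^\ell(i,\cdot)$. Moreover
$$\sum_v\{\pi_i(v)\pi_i'(v)\}^{1/2}\ge\sum_v\min\{\pi_i(v),\pi_i'(v)\}\ge1-1/L.$$
Thus $T+(nT)^{1/2}\ge(1-1/L)\sum_i\sqrt{k_i}$. Since $k\to\infty$,
$$T\ge\{(1-1/L)(1-6\varepsilon)-o(1)\}\,n\sqrt k.\tag{9}$$

*The configuration.* Let $z_1,\dots,z_n$ be the rows of an $n\times p$ matrix whose columns are independent centered normal vectors with covariance $R$. Put $x_i=z_i/|z_i|$, and write $\mathbb Ed_{ij}=g_p-h(R_{ij})$.

Suppose $z,z'$ are jointly normal, each standard, with cross-covariance $\rho I$. By the Hermite expansion, for bounded $f$ the covariance of $f(z)$ and $f(z')$ is a power series in $\rho$ with nonnegative coefficients. Its constant term is zero and its linear coefficient is $|\mathbb E\,zf(z)|^2$. Applied to the coordinates of $z/|z|$, this gives $\mathbb E\,x_i\cdot x_j\ge0$, so $\mathbb Ed_{ij}^2\le2$.

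By (4), $d_{ij}$ is a nonnegative mixture of terms $(f(z_i)-f(z_j))^2$ with indicator functions $f$. Hence $h$ is also a power series with nonnegative coefficients, with $h(0)=0$ and $h(1)=g_p$. If $\lambda$ is its linear coefficient, then
$$\lambda\rho\le h(\rho)\le g_p\rho\qquad(0\le\rho\le1).$$
For independent $z,z'$ we have $2|\mathbb E\,zf(z)|^2=-\mathbb E\,(z\cdot z')(f(z)-f(z'))^2$. Taking the mixture, and writing $t$ for the cosine of the angle between $z$ and $z'$, we obtain
$$\lambda=(\mathbb E|z|)^2\,\mathbb E\{-t(2-2t)^{1/2}\}\ge\frac{p-1}{p\sqrt2}.$$
Here we used $\operatorname{Var}|z|\le1$, the symmetry of $t$, and $t(\sqrt{1+t}-\sqrt{1-t})\ge t^2$.

Together with (8), these facts give
$$\mathbb E\sum_{e\in\mathcal E}(\bar d-d_e)\ge\lambda T-mg_p\bar R=\lambda T-o(n),$$
$$\mathbb E\|d-\bar d\|^2\le\mathbb E\|d-g_p\|^2\le2-g_p^2+2g_p^2\bar R=\frac{1+o(1)}{2p}.$$
Take expectations in (7), and use (9) and $mN\le kn^3/4$. The result is
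$$\Gamma^2\ge\{4(1-1/L)^2(1-6\varepsilon)^2-o(1)\}\,p/n.$$
As $\varepsilon$ is arbitrary, the theorem follows. □

## Results for Random Rankings

For the lower bounds we use a family of random rankings that includes the uniform one. In the other members of the family, the pairs at both ends of the ranking are drawn from one group of objects at a time. This will be needed for the constant in Theorem 1c.

Fix $\beta\in(0,1]$ and an integer $B\ge1$, and let $n$ be large. Split the objects into groups $V_1,\dots,V_B$ whose sizes differ by at most one. For $t\in[0,1]$ write $t^*=\min(t,1-t)$, and put
$$I_b=\{t:(b-1)\beta/n\le t^*<b\beta/n\}\qquad(1\le b\le B).$$
Let $I_0$ be the rest of $[0,1]$.

The pairs receive independent scores $U_e$ with densities $f_e$. On $I_b$, $b\ge1$, the density is $N/\binom{|V_b|}2$ if $e\subset V_b$, and zero otherwise. On $I_0$ it is the constant that makes the total mass one. Then
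$$N^{-1}\sum_ef_e=1,\qquad f_e\le K:=2B^2,\qquad \int(f_e-1)^2=O(1/n).\tag{10}$$
The ranking $\Delta$ orders the pairs by their scores. For $B=1$ it is uniformly random. From now on, constants may depend on $\beta$ and $B$.

*Theorem 5.* There is a constant $C$ such that, with high probability, $\gamma(X,\Delta)\le Cn^{-1/2}$ for all configurations $X$ in all dimensions.

*Proof.* We replace contrasts by a finite class of functions of the scores, and then test these functions against cuts.

*Step 1: a tail bound.* Put $M=(n/\beta)^{1/2}$. For a function $\phi$ on $[0,1]$ and a vector $F$, define
$$\xi_e=\phi(U_e)-\mathbb E\phi(U_e),\qquad Z_\phi(F)=\sqrt n\,\langle\xi,F\rangle.$$
This is linear in both $\phi$ and $F$. Suppose $|\phi|\le M$, $\int\phi^2\le2$ and $|F_e|\le1$. Since $n^{3/2}/N\le3/\sqrt n$, the variable $nZ_\phi(F)$ is a sum of independent centered terms bounded by $6/\sqrt\beta$, with total variance at most $9Kn\|F\|^2$.

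A centered variable with $|Y|\le a$ satisfies $\log\mathbb E\exp(\lambda Y)\le\frac12\lambda^2\exp(\lambda a)\,\mathbb EY^2$ for $\lambda>0$. Hence, for every $\lambda>0$,
$$\Pr\{|Z_\phi(F)|>t\}\le2\exp\{-n(\lambda t-C_\lambda\|F\|^2)\},\qquad C_\lambda=5K\lambda^2\exp(6\lambda/\sqrt\beta).\tag{11}$$

*Step 2: a finite class.* Divide $[0,1]$ into $n^5$ equal cells. With high probability no cell contains two scores. Let $\mathcal V$ consist of zero and those numbers $\pm n^{-1}(1+n^{-2/3})^j$, $j=0,1,\dots$, that lie in $[-M,M]$. Let $\Phi^+$ be the class of nondecreasing $\mathcal V$-valued functions that are constant on cells. Since $|\mathcal V|=O(n^{2/3}\log n)$,
$$|\Phi^+|\le(n^5+1)^{|\mathcal V|}\le\exp(n^{3/4}).$$
Let $\Phi$ be the subclass with $\int\phi^2\le1+n^{-1/10}$. With high probability,
$$\phi\in\Phi^+\text{ and }\|\phi(U)\|\le1\ \text{ imply }\ \phi\in\Phi,\qquad\text{and}\qquad\max_{\phi\in\Phi}|Z_\phi(\mathbf 1)|\le n^{-1/10}.\tag{12}$$
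For the first assertion, take $\phi\in\Phi^+\setminus\Phi$ and apply the Chernoff lower tail bound to the variables $\phi(U_e)^2/M^2\in[0,1]$. Their sum has mean at least $(1+n^{-1/10})N/M^2$. For the second, use (11) with $\lambda$ a small multiple of $n^{-1/10}$. In both cases the failure probability for one function is at most $2\exp(-cn^{4/5})$, so a union bound applies.

*Step 3: the largest elements of a contrast.* For a contrast $w$, let $w'$ be $w$ minus its truncation to $[-M,M]$. We claim that with high probability all contrasts satisfy
$$\sum_i\Big(\sum_{j\ne i}|w'_{ij}|\Big)^2\le Cn^2.\tag{13}$$
It suffices to treat separately the pairs with $U_e^*<n^{-7/4}$ and the other pairs. With high probability the former are disjoint, because the expected number of intersections among them is $O(n^3n^{-7/2})$. Their contribution is then at most $2\sum w_e^2=2N$.

Chernoff bounds at the points $2^jn^{-7/4}$ show that, with high probability, both $[0,t]$ and $[1-t,1]$ contain at least $Nt/4$ scores for every $t\in[n^{-7/4},1/2]$. By monotonicity, $|w|\ge|w_e|$ either on all pairs before $e$ or on all pairs after $e$. Thus $w_e^2\le4/U_e^*$ whenever $U_e^*\ge n^{-7/4}$. As $w_e'\ne0$ requires $w_e^2>n$, these pairs satisfy
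$$|w_e'|\le\zeta_e:=2(U_e^*)^{-1/2}\,\mathbf 1\{n^{-7/4}\le U_e^*\le4/n\}.$$
Their contribution to (13) is at most $2N+2\sum\zeta_e\zeta_{e'}$, where the sum is over distinct intersecting $e,e'$. We have $\mathbb E\zeta_e=O(n^{-1/2})$ and $\mathbb E\zeta_e^2=O(\log n)$. The sum therefore has mean $O(n^2)$ and variance $O(n^3\log^2n+n^4\cdot n^{-1}\log n)=o(n^4)$. Chebyshev's inequality proves (13).

For any configuration put $a_i=|(n-1)^{-1}\sum_jd_{ij}-\bar d|$. Then $\sum a_i^2\le n\|d-\bar d\|^2$. Averaging the triangle inequality over the third point gives $|d_{ij}-\bar d|\le\bar d+a_i+a_j$. Since $\langle|w'|,\mathbf 1\rangle\le1/M$, Cauchy–Schwarz and (13) yield
$$\sqrt n\,|\langle w',d-\bar d\rangle|\le\sqrt\beta\,\bar d+C\|d-\bar d\|.\tag{14}$$

*Step 4: reduction to $\Phi$.* Round the elements of $w-w'$ toward zero to values in $\mathcal V$. The rounding error has norm at most $n^{-1}+n^{-2/3}$. The rounded vector is monotonic and has norm at most one, so by (12) it equals $\phi(U)$ for some $\phi\in\Phi$. By (10), $\int\phi f_e$ differs from $\int\phi$ by $O(n^{-1/2})$, uniformly in $e$ and $\phi$.

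Insert these facts, (12) and (14) into $\langle w,d\rangle=\langle w,d-\bar d\rangle$. We find that with high probability all configurations satisfy
$$\sqrt n\,\gamma(X,\Delta)\le\max_{\phi\in\Phi}\frac{Z_\phi(d)}{\|d\|}+\sqrt\beta+C\tau(X)+o(1),\tag{15}$$
where the last term does not depend on $X$. The maximum is nonnegative because $0\in\Phi$.

*Step 5: cuts.* Write $\theta(S)=\min(|S|,n-|S|)/n$. We claim that with high probability
$$|Z_\phi(\chi_S)|\le C\,\theta(S)^{3/4}\qquad\text{for all }S\text{ and all }\phi\in\Phi.\tag{16}$$
We may assume $1\le|S|=\theta n\le n/2$. Then $\|\chi_S\|^2\le2\theta$.

Suppose first that $\theta\ge n^{-1/3}$. There are at most $\exp\{n\theta(1-\log\theta)\}\le\exp(4n\theta^{3/4})$ sets of this size, and $|\Phi|\le\exp(n\theta^{3/4})$. Use (11) with $\lambda=1$ and $t=(2C_1+6)\theta^{3/4}$. The total failure probability is at most $2n\exp(-n^{3/4})$.

Suppose next that $\theta<n^{-1/3}$. For each of the at most $n^{10}$ intervals $J$ made of cells, put $h_J=\min\{M,(2/|J|)^{1/2}\}$. Apply (11) to $h_J\mathbf 1_J$, with $\lambda=1$ and $t=(2C_1+13\log n)\theta$. The total failure probability over all $J$ and $S$ is at most $\sum_{s\ge1}2n^{10+s-13s}=o(1)$. Every $\phi\in\Phi$ can be written as
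$$\phi=\int_0^M(\mathbf 1_{\{\phi>u\}}-\mathbf 1_{\{\phi<-u\}})\,du.$$
Each nonempty level set here is an interval $J$ with $|J|\le\min(1,2/u^2)$, so $h_J\ge\max(1,u)$. Consequently $|Z_\phi(\chi_S)|\le C\theta\log^2n$, which is at most $C\theta^{3/4}$ for large $n$. This proves (16).

*Step 6: configurations.* Let $X$ be standardized. By Chebyshev's and Jensen's inequalities, the sets $S=\{i:z\cdot x_i>t\}$ in (4) satisfy
$$\mathbb E_z\,\theta(S)^{3/4}\le\min(1,|t|^{-3/2}).\tag{17}$$
This bound is integrable in $t$, so (4) and (16) give $|Z_\phi(d)|\le C$. As $\|d\|\ge\sqrt2$ and $\tau\le1$, the theorem follows from (15). □

## An Excursion

To identify the constant we need a bound for the largest inner product of a random matrix with a correlation matrix. Montanari and Sen (2016) obtained the constant 2 below asymptotically, for centered adjacency matrices of random graphs of large average degree. Fan and Montanari (2017) bound the same quantity by means of dual certificates. We need arbitrary variances, and we construct a certificate one row at a time.

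*Theorem 6.* Let $W$ be a symmetric $n\times n$ matrix with zero diagonal, whose elements above the diagonal are independent, bounded and centered. Then
$$\mathbb E\max_G\operatorname{tr}(WG)\le2\Big(n\sum_{i,j}\mathbb EW_{ij}^2\Big)^{1/2},$$
where $G$ ranges over all correlation matrices.

*Proof.* Let $W_t$ be the leading $t\times t$ block of $W$. We construct a positive definite matrix $H_t$, depending only on $W_t$, such that $H_t+W_t$ is diagonal and
$$\mathbb E(H_t^{-1})_{jj}\le1\quad(j\le t),\qquad \mathbb E\operatorname{tr}H_t\le t+\sum_{i,j\le t}\mathbb EW_{ij}^2.$$
Start with $H_1=(1)$. Given $H_t$, let $h=(W_{j,t+1})_{j\le t}$. This vector is independent of $H_t$, and $D=\mathbb E\,hh^{\top}$ is diagonal. Put $Q=(H_t+D)^{-1}$ and
$$H_{t+1}=\begin{pmatrix}H_t+D&-h\\-h^{\top}&1+h^{\top}Qh\end{pmatrix}.$$
The Schur complement of the leading block is one. Hence $H_{t+1}$ is positive definite, and the diagonal blocks of its inverse are $Q+Qhh^{\top}Q$ and $1$. Given $W_t$, the first block has expectation
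$$Q+QDQ=H_t^{-1}-QDH_t^{-1}DQ\preceq H_t^{-1}.$$
This preserves the bound on the diagonal of the inverse. Since $Q\preceq H_t^{-1}$, the expected increase of the trace is $1+\operatorname{tr}D+\mathbb E\operatorname{tr}(DQ)\le1+2\operatorname{tr}D$. The induction is complete.

For a correlation matrix $G$ we have $0\le\operatorname{tr}(H_nG)=\operatorname{tr}H_n-\operatorname{tr}(WG)$. The expected maximum is therefore at most $n+\sum_{i,j}\mathbb EW_{ij}^2$. Apply this to $sW$, divide by $s$, and minimize over $s>0$. □

## Results in Many Dimensions

If $\tau(X)$ is small, the points are close to a sphere. On a sphere, distance is a linear function of the inner product plus a nonlinear remainder. Theorem 6 controls the linear part, and the groups $V_b$ make the remainder negligible.

*Theorem 7.* For every $\varepsilon>0$ there are $\beta$, $B$ and $\tau_0>0$ such that, with high probability, $\gamma(X,\Delta)\le(1+\varepsilon)n^{-1/2}$ for all configurations with $\tau(X)\le\tau_0$, in all dimensions.

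*Proof.* We estimate $Z_\phi(d)$ in (15) for standardized $X$. None of the high-probability events below depends on $X$.

*Step 1: moving to the sphere.* We have $|d_e^2-2|\le|d_e-\bar d|(d_e+\bar d)+|\bar d^2-2|$ and $\bar d^2=(1-\tau^2)\,2n/(n-1)$. Hence $n^{-2}\sum_{i,j}|d_{ij}^2-2|=O(\tau+1/n)$.

Put $y_i=x_i/|x_i|$, taking any unit vector if $x_i=0$, and let $G_{ij}=y_i\cdot y_j$. Then
$$|x_i-y_i|\le\big||x_i|^2-1\big|=\Big|n^{-1}\sum_j(d_{ij}^2-2)\Big|,$$
$$|G_{ij}|\le2|d_{ij}(Y)-\sqrt2|\le2\big(|d_{ij}^2-2|+|x_i-y_i|+|x_j-y_j|\big).$$
Since $G_{ij}^2\le|G_{ij}|$, it follows that
$$n^{-1}\sum_i|x_i-y_i|=O(\tau+1/n),\qquad\|G\|^2=O(\tau+1/n).\tag{18}$$

Fix $\eta>0$. Apply (11) to $F=\chi_S-\chi_{S'}$, with $\lambda=2/\eta$ and $t=\eta+C_\lambda\|F\|^2/\lambda$. Each failure probability is at most $2\exp(-2n)$, and there are at most $4^n|\Phi|$ choices of $S,S',\phi$. Also $\|F\|^2\le2|S\triangle S'|/n$. So with high probability all these choices satisfy
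$$|Z_\phi(\chi_S-\chi_{S'})|\le\eta+C(\eta)\,|S\triangle S'|/n.$$
Represent $d(X)$ and $d(Y)$ by (4), with the same $z$ and $t$, and fix $t_0\ge1$. For $|t|\le t_0$ use the last inequality. For $|t|>t_0$ use (16) and (17), noting that (17) also holds for $Y$. This gives
$$|Z_\phi(d(X)-d(Y))|\le3t_0\eta+C(\eta)\,n^{-1}\sum_i|x_i-y_i|+Ct_0^{-1/2}.\tag{19}$$

*Step 2: an expansion.* Put $A=(2/\pi)\arcsin G$, so that $|A_e|\le|G_e|$. Then $G=\sin(\pi A/2)$ and $\sqrt{1-G}=\cos(\pi A/4)-\sin(\pi A/4)$. The terms linear in $A$ cancel in $\sqrt{1-G}+G/2$. Therefore
$$d(Y)=\sqrt2\Big(\mathbf 1-\frac G2+\sum_{r\ge2}c_rA^r\Big),\qquad c_*:=\sum_{r\ge2}|c_r|<\infty,\tag{20}$$
with absolute constants $c_r$.

*Step 3: the linear term.* Fix $\phi\in\Phi$. By (10), $\sum_e\mathbb E\xi_e^2\le(1+n^{-1/10})N$. Theorem 6 with $W=-\xi$ gives $\mathbb E\max_GZ_\phi(-G)\le2+o(1)$, where the maximum is over all correlation matrices.

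The variable $n\max_GZ_\phi(-G)$ is a 1-Lipschitz function of each $n^{3/2}\xi_e/N$. Reveal the scores one at a time. The resulting martingale differences are bounded by $6/\sqrt\beta$, and their conditional variances are at most those of the variables $n^{3/2}\xi_e/N$. The proof of (11), with $\|F\|=1$, thus applies to the deviation of the maximum from its mean. Taking $t=n^{-1/10}$ as in (12), we get with high probability
$$\max_{\phi\in\Phi}\max_GZ_\phi(-G)\le2+o(1).\tag{21}$$

*Step 4: the higher terms.* Fix an integer $q\ge2$. Let $\mathcal F$ be the family of vectors
$$F_{ij}=u_iu_j\binom q2^{-1}\sum_{1\le a<a'\le q}s_{ia}s_{ja}s_{ia'}s_{ja'},\qquad u_i,\ s_{ia}\in\{-1,1\}.$$
Choose $s_{ia}=\operatorname{sign}(z_a\cdot y_i)$ with independent standard normal vectors $z_a$. Let $u_i$ be the product of the signs obtained in the same way from $r-2$ further independent vectors. Sheppard's formula $\mathbb E\,s_{ia}s_{ja}=A_{ij}$ shows that the resulting random member of $\mathcal F$ satisfies
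$$\mathbb E_zF=A^r,\qquad\mathbb E_zF_e^2\le\binom q2^{-1}+A_e^2.\tag{22}$$
For the inequality, note that each cross product in the square has expectation $A_e^2$ or $A_e^4$.

We now bound $Z_\phi$ on $\mathcal F$. Write $\phi=\sum_{b=0}^B\phi_b$ with $\phi_b=\phi\mathbf 1_{I_b}$. Put $v_{b,e}=\int\phi_b^2f_e$ and $v=\sum_bv_b$, so that $\bar v\le2$ and $v_e\le2K$. Monotonicity gives $|\phi(t)|\le(2/t^*)^{1/2}$. Together with $|\phi|\le M$, this implies
$$|\phi_b|\le2M/\sqrt b\quad(b\ge1),\qquad|\phi_0|\le2M/\sqrt B.$$

Bernstein's inequality says that a sum of independent centered variables, bounded by $a$ and with total variance at most $V$, exceeds $(2Vx)^{1/2}+ax$ in absolute value with probability at most $2\exp(-x)$. For $b\ge1$, only pairs inside $V_b$ contribute to $Z_{\phi_b}$, and $\mathcal F$ has at most $2^{(q+1)|V_b|}$ restrictions to these pairs. The choice $x=2qn/B$ therefore permits a union bound over $\Phi$ and $\mathcal F$. It gives, with high probability,
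$$|Z_{\phi_b}(F)|\le\Big\{\frac{18q}B\langle v_b,F^2\rangle\Big\}^{1/2}+\frac{24q}{B\sqrt{\beta b}}\qquad(1\le b\le B).$$
For $b=0$ the choice $x=2qn$ gives in the same way
$$|Z_{\phi_0}(F)|\le\{18q\langle v_0,F^2\rangle\}^{1/2}+24q(\beta B)^{-1/2}.$$
Summing over $b$ and using Cauchy–Schwarz, we obtain for all $\phi\in\Phi$ and $F\in\mathcal F$
$$|Z_\phi(F)|\le9\{q\langle v,F^2\rangle\}^{1/2}+72q(\beta B)^{-1/2}.$$
Average this over the random $F$ in (22). By Jensen's inequality, for every $r\ge2$,
$$|Z_\phi(A^r)|\le18(q-1)^{-1/2}+9(2qK)^{1/2}\|G\|+72q(\beta B)^{-1/2}.\tag{23}$$

*Step 5: choice of parameters.* Combine (12), (15), (18)–(21) and (23), and use $\|d\|\ge\sqrt2$. For $\tau(X)\le\tau_0\le1$ the result is
$$\sqrt n\,\gamma\le1+\sqrt\beta+\frac{18c_*}{\sqrt{q-1}}+\frac{72c_*q}{\sqrt{\beta B}}+Ct_0^{-1/2}+3t_0\eta+C'\tau_0^{1/2}+o(1).$$
Here $C$ depends only on $\beta$ and $B$, and $C'$ only on $\beta$, $B$, $q$ and $\eta$. Choose $\beta$, $q$, $B$, $t_0$, $\eta$ and $\tau_0$, in this order, so that each of the six corresponding terms is below $\varepsilon/7$. □

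## Conclusion

In every fixed dimension the bound $\kappa(n,p)$ can be lowered by an amount of order $1/n$, and by no larger order. For almost all rankings, monotone regression lowers the square of formula one by only $O(1/n)$ compared with constant disparities, whatever the configuration. In fixed dimension, minimizing formula one for random ranks therefore leads to the same limiting shapes as metric scaling of equal dissimilarities. For formula two the worst case is $1-(2+o(1))p/n$ when $p\to\infty$ and $p=n^{o(1)}$.

Some questions remain open. The two sides of Theorem 1a have the same order in $n$ for fixed $p$, but they do not determine how the gap depends on $p$. We have not shown that $1-\mu_2^2$ has order $p/n$ when $p$ is much larger than $\sqrt n$. The constant in Theorem 1c was attained with grouped rankings, and we do not claim it for uniformly random ones. Finally, we have not evaluated $C$, so Monte Carlo tables are still needed for small $n$.

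## REFERENCES

Arvanitakis, D., Chatziafratis, V. & Luo, Y. (2026). Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.

Bilu, Y. & Linial, N. (2005). Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory B, 95*, 283–299.

Buja, A., Logan, B. F., Reeds, J. A. & Shepp, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Annals of Statistics, 22*, 406–438.

Csóka, E., Gerencsér, B., Harangi, V. & Virág, B. (2015). Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Structures and Algorithms, 47*, 284–303.

Damrich, S. & Kobak, D. (2026). Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985.

De Leeuw, J. (1977). Applications of convex analysis to multidimensional scaling. In J. R. Barra et al. (eds): *Recent Developments in Statistics*. Amsterdam, North Holland.

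De Leeuw, J. & Stoop, I. (1984). Upper bounds for Kruskal's stress. *Psychometrika, 49*, 391–402.

Deza, M. M. & Laurent, M. (1997). *Geometry of Cuts and Metrics*. Berlin, Springer.

Fan, Z. & Montanari, A. (2017). How well do local algorithms solve semidefinite programs? *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Klahr, D. (1969). A Monte Carlo investigation of the statistical significance of Kruskal's nonmetric scaling procedure. *Psychometrika, 34*, 319–330.

Kruskal, J. B. (1964). Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika, 29*, 1–27.

Levine, D. M. (1978). A Monte Carlo study of Kruskal's variance based measure on stress. *Psychometrika, 43*, 307–315.

Montanari, A. & Sen, S. (2016). Semidefinite programs on sparse random graphs and their application to community detection. *Proceedings of the 48th ACM Symposium on Theory of Computing*. arXiv:1504.05910.

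Nilli, A. (1991). On the second eigenvalue of a graph. *Discrete Mathematics, 91*, 207–210.
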